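# CONVERGENCE OF RECURSIVE ESTIMATORS WITH SELF-NORMALIZED GAINS, AND A SHARP TAIL CONDITION FOR NONLINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ruppert's convergence theorem for unprojected recursive estimators requires gain matrices that have exact order $1/n$ and vary slowly. We remove both requirements when the gain is the inverse of an accumulated information matrix and the data are regenerative. Under Lipschitz, moment and growth conditions, it suffices that the information be nonsingular at the roots and that a logarithmic tail integral diverge. This gives global strong consistency of the unmodified Albert–Gardner (recursive Gauss–Newton) estimator when the true parameter is the only stationary point. The tail condition is sharp: every tail that violates it dominates, up to scale, that of a regression problem in which the estimator can tend to infinity.

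AMS Subject Classification: 62L20, 62J02.

Key Words and Phrases: Stochastic approximation, recursive Gauss–Newton method, singular information, regenerative data, logarithmic integral.

## 1. Introduction

The subject of this paper is almost sure convergence of recursive estimators whose gain matrices are built from the estimates themselves. The leading case arises when $Y_n$ has regression function $F(Z_n,\theta)$, with gradient $b(Z_n,\theta)$ in the unknown $\theta\in\mathbb R^p$. Albert and Gardner (1967) proposed the estimator

$$\hat\theta_{n+1}=\hat\theta_n+B_nb_n[Y_n-F(Z_n,\hat\theta_n)],\qquad B_n=\Big(B_0^{-1}+\sum_{i=1}^n b_ib_i'\Big)^{-1},\qquad b_n=b(Z_n,\hat\theta_n), \tag{1.1}$$

also known as the recursive Gauss–Newton method or static extended Kalman filter. Their proof requires projection onto a small set containing $\theta$.

Ruppert dispensed with the projection. His Theorem 3.1 treats dependent data and the recursion

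$$x_{n+1}=x_n-B_nh(x_n,\xi_n)+u_n,\qquad B_n=n^{-1}H_n, \tag{1.2}$$

with $u_n=0$. It assumes that $H_n$ varies slowly and has eigenvalues bounded away from $0$ and $\infty$. To verify this in regression, he supposes that the information matrix $E\,b(Z,x)b(Z,x)'$ is nonsingular uniformly in $x$. He also holds the point at which $B_n$ is evaluated fixed over long blocks. Without uniform nonsingularity it is not clear even that $B_n\to0$.

Later work controls this difficulty in various ways. Ljung and Söderström (1983) project and regularize. Bertsekas (1996), for a finite data set, assumes full-rank Jacobians and bounded iterates. Cénac, Godichon-Baggioni and Portier (2020), for independent data, either assume uniform nonsingularity or add artificial regressors to $B_n^{-1}$; their simulations suggest that the addition is unnecessary in practice. Leluc and Portier (2020) assume square-summable upper bounds on the gains. Zhang and Zhang (2025) avoid persistent excitation, but project onto a known ball and impose a pointwise secant inequality. The stability theorems for Markovian data of Borkar et al. (2021) and Liu, Chen and Zhang (2025) concern prescribed scalar gains.

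Our Theorem 3.1 covers Ruppert's gains (Section 2 notes one necessary amendment to his hypotheses). Its new part covers gains such as (1.1), with no projection, no regularization and no assumed bound on $H_n$. The information must be nonsingular only at the roots of the mean of $h$. For this part the data must split into identically distributed, finitely dependent cycles. Apart from Lipschitz, fourth-moment and growth conditions, we require

$$\int_1^\infty \frac{-\log P(W>u)}{u^2}\,du=\infty, \tag{1.3}$$

where $W$ is the sum of an envelope function over one cycle. The integral has the form familiar from Krein's condition in the moment problem. Condition (1.3) allows the tail $\exp(-u/\log u)$ but not $\exp(-u/\log^2u)$. It is stronger than the usual moment conditions, but Theorem 4.3 shows that no weaker tail bound will do, either for independent data or for dependent data with bounded envelopes.

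The proof starts from $\sum\operatorname{tr}(B_{n-1}-B_n)\le\operatorname{tr}B_0$. Such telescoping is well known in least squares (Lai and Wei (1982)) and in adaptive gradient methods (Zhou et al. (2018)), and regeneration is also a standard device. We do not need the resulting errors to be summable at the outset. Condition (1.3) makes their sum $o(\log n)$ along a subsequence, which forces long visits near the roots. The information collected during one such visit then keeps the gain small until the next.

## 2. Notation and assumptions

Statements about random variables hold almost surely. Vectors carry the Euclidean norm and matrices the operator norm. A prime denotes transposition, and $A\le B$ means that $B-A$ is positive semidefinite. The letters $C,c$ denote positive constants that may change from line to line. They may depend on the sample point, except in (3.2), (3.3), the proof of Lemma 3.2 and Section 4. In (1.2), $x_1\in\mathbb R^p$ is nonrandom, and the $\xi_n$ take values in a measurable space carrying a probability measure $\mu$.

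**A1.** There are a Lipschitz function $s\ge1$ and $\mu$-integrable functions $g\ge1$ and $L\ge0$ with

$$\|h(x,\xi)\|\le g(\xi)s(x),\qquad \|h(x,\xi)-h(y,\xi)\|\le L(\xi)\|x-y\|.$$

The function $\bar h(x)=E_\mu h(x,\cdot)$ is the gradient of a function $V\ge0$.

**A2.** For some filtration $(\mathcal F_n)$, $x_n$ is $\mathcal F_{n-1}$-measurable, and $(u_n)$ is a martingale difference sequence with $\sum E\|u_n\|^2<\infty$.

NOTATION. Put $S=\{x:\bar h(x)=0\}$ and $\psi=\|\bar h\|^2/s^2$. By A1, $\psi$ is bounded and

$$\|\bar h\|^2\le 2(E_\mu L)V,\qquad |\psi(x)^{1/2}-\psi(y)^{1/2}|\le C\|x-y\|/s(y). \tag{2.1}$$

**A3.** $\liminf_{\|x\|\to\infty}\psi(x)>0$.

The next assumption describes gains of Ruppert's kind.

**A4.** (i) The $H_n$ are symmetric, with eigenvalues between positive finite random variables $\underline\lambda$ and $\bar\lambda$. (ii) $n^{-1}\sum_{i\le n}(g+L)(\xi_i)$ has a finite limit. (iii) As $m\to\infty$,

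$$\sup_x\max_{m\le n\le2m}\frac1{s(x)}\Big\|\sum_{i=m}^n i^{-1}H_i\{h(x,\xi_i)-\bar h(x)\}\Big\|\to0 .$$

(iv) $V(S)$ has empty interior.

REMARKS. Ruppert writes $h=h_1(x,\xi)h_2(x)$. His proof needs $\|h_2\|\le C(1+\|\bar h\|)$, which his assumptions imply when $h_2$ is scalar. Given this bound, his assumptions imply our A1–A4 with $s=1+\|\bar h\|$ and $S=\{0\}$. Indeed, (ii) follows from his maximal inequality and Kronecker's lemma. For (iii), split the sum along his blocks and use his Lemma 3.2 and the slow variation of $H_n$.

Some such bound is necessary when $h_2$ is a vector. Let the $\xi_n$ be independent symmetric signs, $h_1=(\tanh x,\xi)$, $h_2=(1,x)'$ and $H_n=1-\delta_n\xi_n$, where $\delta_n=\frac12(\log(n+2))^{-1/2}$. His stated assumptions hold. However, $x_{n+1}\ge\pi_n\{x_1-2\sum_{i\le n}(i\pi_i)^{-1}\}$, where

$$\pi_n=\prod_{i\le n}\{1+(\delta_i-\xi_i)/i\}=\exp\{(1+o(1))\sqrt{\log n}\}.$$

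Since $\sum(i\pi_i)^{-1}<\infty$, we have $x_n\to\infty$ with positive probability when $x_1$ is large.

The remaining four assumptions are an alternative to A4.

**A5.** $s^2=(1+V)^\gamma$ for some $\gamma\in[0,1]$. The matrix $B_0$ is nonrandom, symmetric and positive definite, and $B_n^{-1}=B_{n-1}^{-1}+G(x_n,\xi_n)$. Here $G$ is symmetric, is continuous in $x$, and satisfies

$$0\le G(x,\xi)\le g(\xi)I,\qquad h(x,\xi)h(x,\xi)'\le g(\xi)s(x)^2G(x,\xi).$$

**A6.** There are an integer $d\ge0$ and $\mathcal F_0$-measurable integers $1\le n(1)<n(2)<\cdots$ with the following properties. Let $J_k=\{n(k),\dots,n(k+1)-1\}$, and let $\mathcal G_k$ be generated by $n(1),\dots,n(k)$ and $\{(\xi_n,u_n):n<n(k)\}$.

(i) The cycles $(\xi_n:n\in J_k)$ are identically distributed, and for $k>d$ the $k$th cycle is independent of $\mathcal G_{k-d}$.

(ii) $\Lambda_k=\sum_{n\in J_k}(g+L)(\xi_n)$ has a finite fourth moment.

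(iii) $E\sum_{n\in J_1}f(\xi_n)=\tau E_\mu f$ for all $f\ge0$, where $\tau\ge1$ is the mean cycle length.

**A7.** Condition (1.3) holds for the common law of $W_k=\sum_{n\in J_k}g(\xi_n)$, with $-\log0=\infty$.

**A8.** $\bar G(x)=E_\mu G(x,\cdot)$ is nonsingular for every $x\in S$.

REMARKS. For (1.1) we shall take $G=bb'$. If $\|h(x,\xi)\|\le w(\xi)$, then A5 also allows the outer-product gain $G=hh'$, with $\gamma=0$ and $g=1+w^2$.

For independent, identically distributed data each observation is a cycle. For a periodic design with such errors, each period is a cycle. Markovian data are treated in Lemma 4.1. Under A6, cycles with indices in one residue class modulo $d+1$ are independent. Hence the strong law holds for integrable functions of a cycle. In particular, $n(k)/k\to\tau$ and A4(ii) holds.

## 3. General results

**LEMMA 3.1.** *Assume* A1, A2 *and* A4(ii). *On the event $\sup\|H_n\|<\infty$ there is a $C$ such that, for each sufficiently small $t>0$ and all large $m$,*

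$$\max_{m\le n\le(1+t)m}\|x_n-x_m\|\le Ct\,s(x_m).$$

PROOF. By A4(ii) and the convergence of $\sum u_n$, for large $m$,

$$\sum_{m\le i\le(1+t)m}i^{-1}(g+L)(\xi_i)\le Ct,\qquad \sup_{n\ge m}\Big\|\sum_{i=m}^nu_i\Big\|\le t. \tag{3.1}$$

If $s(x_i)\le2s(x_m)$ for $m\le i<n$, then (1.2) and (3.1) give the stated bound at $n$. For small $t$ this implies $s(x_n)\le2s(x_m)$, because $s$ is Lipschitz. The lemma follows by induction. □

NOTATION. Through Lemma 3.4 we assume A1, A2, A5 and A6. Define

$$U(x)=\int_0^{V(x)}(1+v)^{-\gamma}dv,\qquad\text{so that}\quad\nabla U=\bar h/s^2,\quad\|\nabla U\|\le C/s.$$

By concavity, $U(x)-U(y)\le\{V(x)-V(y)\}/s(y)^2$. Since $\bar h$ is Lipschitz and $\|\bar h\|\le Cs$,

$$U(x)-U(y)\le C(\alpha+\alpha^2)\qquad\text{if }\|x-y\|\le\alpha s(y). \tag{3.2}$$

Since $s$ is also Lipschitz, there is a $c_0>0$ such that $\|x-y\|\le2c_0s(y)$ implies

$$\tfrac12s(y)\le s(x)\le2s(y),\qquad\|\nabla U(x)-\nabla U(y)\|\le C\|x-y\|/s(y)^2. \tag{3.3}$$

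With $G_n=G(x_n,\xi_n)$ we have

$$B_{n-1}-B_n=B_nG_nB_n+B_nG_nB_{n-1}G_nB_n\ge B_nG_nB_n. \tag{3.4}$$

Taking traces and using A5 gives

$$\|B_nh(x_n,\xi_n)\|\le\alpha_ns(x_n),\qquad\text{where }\alpha_n^2=g(\xi_n)\operatorname{tr}(B_{n-1}-B_n). \tag{3.5}$$

Let $y_k=x_{n(k)}$ and $A_k=B_{n(k)-1}$; both are $\mathcal G_k$-measurable. For $k>d$ let $\bar J_k=J_{k-d}\cup\dots\cup J_k$ and

$$\bar W_k=\sum_{j=k-d}^kW_j,\quad D_k=\operatorname{tr}(A_{k-d}-A_{k+1}),\quad v_k=\max_{m\le n\text{ in }\bar J_k}\Big\|\sum_{i=m}^nu_i\Big\|,\quad\eta_k=(\bar W_kD_k)^{1/2}+v_k.$$

Sums involving these quantities start at $k=d+1$. By telescoping and by Doob's inequality, respectively,

$$\sum_{k\ge K}D_k\le(d+1)\operatorname{tr}A_{K-d},\qquad\sum_kv_k^2<\infty. \tag{3.6}$$

The Cauchy–Schwarz inequality gives $\sum_{n\in\bar J_k}\alpha_n\le(\bar W_kD_k)^{1/2}$. Induction on $n$, using (3.3) and (3.5), therefore shows that

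$$\eta_k\le c_0\ \text{ implies }\ \|x_n-y_{k-d}\|\le2\eta_ks(y_{k-d})\quad\text{for }n(k-d)\le n\le n(k+1). \tag{3.7}$$

Finally, put $q_k=\bar h(y_{k-d})'A_{k-d}\bar h(y_{k-d})/s(y_{k-d})^2$. By A5 and the strong law, $\|A_k^{-1}\|=O(k)$. Thus

$$q_{k+d}\ge c\,\psi(y_k)/k. \tag{3.8}$$

We shall use the following fact (Williams (1991), Chapter 12). A square-integrable martingale converges where its predictable variation stays bounded, and elsewhere is of smaller order than that variation. By treating residue classes separately, we may apply this to sums of $\mathcal G_{k+1}$-measurable variables that have mean zero given $\mathcal G_{k-d}$.

**LEMMA 3.2.** *There are random variables $r_k$ such that, for all large $k$,*

$$U(y_{k+1})\le U(y_k)-\tfrac12q_k+r_k, \tag{3.9}$$

*and which have the following properties.*

(a) $\sum_{k\le K}r_k\le\frac14\sum_{k\le K}q_k+O\big(1+\sum_{k\le K}\bar W_kD_k\big)$.

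(b) *There is a convergent series $\sum r_k^*$ with $r_k^*=r_k$ whenever $\operatorname{tr}A_{k-d}\le k^{-2/3}$.*

PROOF. Write $y=y_{k-d}$ and $A=A_{k-d}$, and set

$$a_k=\frac{\|A\bar h(y)\|}{s(y)},\qquad X_k=\nabla U(y)'A\sum_{n\in J_k}h(y,\xi_n),\qquad\Pi_k=\nabla U(y)'\sum_{n\in J_k}u_n.$$

Then $a_k^2\le\|B_0\|q_k$, $a_k\le C\|A\|\le C$, $|X_k|\le a_k\Lambda_k$ and $|\Pi_k|\le C\eta_k$. We claim that whenever $v_k\le1$, and hence for all large $k$,

$$U(y_{k+1})-U(y_k)\le-X_k+\Pi_k+Ca_k\Lambda_k\eta_k+C\eta_k^2. \tag{3.10}$$

Suppose first that $\eta_k\le c_0$. By (3.3) and (3.7), the left side is at most $\nabla U(y)'(y_{k+1}-y_k)+C\eta_k^2$. In (1.2) substitute

$$B_nh(x_n,\xi_n)=Ah(y,\xi_n)+A\{h(x_n,\xi_n)-h(y,\xi_n)\}-(A-B_n)h(x_n,\xi_n),$$

and sum over $J_k$. The first term contributes $-X_k$, and the $u_n$ contribute $\Pi_k$. The second term contributes at most $2a_k\Lambda_k\eta_k$, by (3.7). The third contributes at most $CD_kW_k\le C\eta_k^2$, because $0\le A-B_n\le D_kI$. This gives (3.10).

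Suppose next that $\eta_k>c_0$. For $n(k)\le n\le n(k+1)$ put $\tilde x_n=x_n-\sum_{i=n(k)}^{n-1}u_i$. Since $v_k\le1$, we have $s(x_n)\le Cs(\tilde x_n)$, so (3.5) gives $\|\tilde x_{n+1}-\tilde x_n\|\le C\alpha_ns(\tilde x_n)$ for $n\in J_k$. Apply (3.2) to each of these steps, and once more to the step from $\tilde x_{n(k+1)}$ to $y_{k+1}$. This yields

$$U(y_{k+1})-U(y_k)\le C(\eta_k+\eta_k^2)\le C\eta_k^2.$$

Also $|X_k|+|\Pi_k|\le c_0^{-1}(a_k\Lambda_k\eta_k+C\eta_k^2)$. So (3.10) holds in this case too.

Choose $\delta>0$ with $\delta\|B_0\|E\Lambda_1^2\le\frac12$. The right side of (3.10) is at most

$$-(X_k-\delta a_k^2\Lambda_k^2)+\Pi_k+C\eta_k^2.$$

By A6, $E(X_k\mid\mathcal G_{k-d})=\tau q_k\ge q_k$. Hence $X_k-\delta a_k^2\Lambda_k^2$ has conditional mean at least $q_k/2$. Let $\zeta_k$ be its deviation from that mean. Then $E(\zeta_k^2\mid\mathcal G_{k-d})\le Ca_k^2$ by A6(ii), and (3.9) holds with

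$$r_k=-\zeta_k+\Pi_k+Cv_k^2+C\bar W_kD_k.$$

The series $\sum\Pi_k$ converges, being a martingale transform of $\sum u_n$ by bounded multipliers. The series $\sum v_k^2$ converges by (3.6). Since $a_k^2\le Cq_k$, we have $\sum_{k\le K}\zeta_k=o(\sum_{k\le K}q_k)+O(1)$. This proves (a).

For (b), let $\iota_k$ be the indicator of $\{\operatorname{tr}A_{k-d}\le k^{-2/3}\}$, and put

$$r_k^*=\Pi_k+Cv_k^2+\iota_k(C\bar W_kD_k-\zeta_k).$$

The conditional variance of $\iota_k\zeta_k$ is at most $Ck^{-4/3}$, so $\sum\iota_k\zeta_k$ converges. By A6(ii) and the Borel–Cantelli lemma, $\bar W_k=O(k^{1/4})$. Applying (3.6) from the first index in $[2^j,2^{j+1})$ with $\iota_k=1$, we get

$$\sum_{2^j\le k<2^{j+1}}\iota_k\bar W_kD_k=O(2^{j/4-2j/3}),$$

which is summable in $j$. □

**LEMMA 3.3.** *If* A7 *also holds, then*

$$\liminf_{K\to\infty}\frac1{\log K}\sum_{k\le K}\frac{\psi(y_k)}k=0.$$

PROOF. Let $\ell_k=\inf\{u\ge1:P(W_1>u)\le k^{-2}\}$. This sequence is nondecreasing, and the Borel–Cantelli lemma gives $\bar W_k\le(d+1)\ell_k$ eventually. For $u\ge1$, $\ell_k\le u$ if and only if $k\le P(W_1>u)^{-1/2}$. Therefore

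$$\sum_k\frac1{k\ell_k}=\int_1^\infty\sum_{k:\,\ell_k\le u}\frac1k\,\frac{du}{u^2}\ge\frac12\int_1^\infty\frac{-\log P(W_1>u)}{u^2}\,du=\infty. \tag{3.11}$$

Suppose that, for some $\varepsilon>0$, $\sum_{k\le K}\ell_kD_k\ge\varepsilon\log K$ for all large $K$. Then the partial sums of $\ell_kD_k-\varepsilon/k$ are bounded below. By summation by parts against the nonincreasing weights $1/\ell_k$, so are the partial sums of $D_k-\varepsilon/(k\ell_k)$. This contradicts (3.6) and (3.11). Hence

$$\liminf_K(\log K)^{-1}\sum_{k\le K}\bar W_kD_k=0.$$

Now sum (3.9). Since $U\ge0$, Lemma 3.2(a) gives $\sum_{k\le K}q_k=O(1+\sum_{k\le K}\bar W_kD_k)$. The result follows from (3.8). □

**LEMMA 3.4.** *Let $O$ be a nonrandom compact set on which $\bar G\ge\lambda I$, where $\lambda>0$. Let $N(K)$ be the number of $k\le K$ with $y_k\in O$. Then $A_K^{-1}\ge\{\lambda N(K)-o(K)\}I$.*

PROOF. Let $\chi_k$ be the indicator of $\{y_{k-d}\in O\}$. Clearly

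$$A_K^{-1}\ge\sum_{d<k<K}\chi_k\sum_{n\in J_k}G(x_n,\xi_n). \tag{3.12}$$

The matrices $\chi_k\{\sum_{n\in J_k}G(y_{k-d},\xi_n)-\tau\bar G(y_{k-d})\}$ have mean zero and bounded second moments given $\mathcal G_{k-d}$. Their sum up to $K$ is therefore $o(K)$. It remains to show that replacing $x_n$ by $y_{k-d}$ changes the right side of (3.12) by $o(K)$.

For $0<\rho\le c_0$ define

$$\omega_\rho(\xi)=\sup\{\|G(x,\xi)-G(y,\xi)\|:y\in O,\ \|x-y\|\le2\rho s(y)\}\le g(\xi).$$

By (3.7), the change in the $k$th summand has norm at most

$$\sum_{n\in J_k}\omega_\rho(\xi_n)+W_k\mathbf 1\{\eta_k>\rho\}.$$

Fix $T>0$. Since $D_k\to0$ and $v_k\to0$, for large $k$ the inequality $\eta_k>\rho$ forces $\max_{k-d\le j\le k}W_j>T$. The last term is thus eventually at most $\sum_{j=k-d}^kW_j\mathbf 1\{W_j>T\}$. By the strong law, the total change divided by $K$ has upper limit at most

$$\tau E_\mu\omega_\rho+(d+1)E\,W_1\mathbf 1\{W_1>T\}.$$

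Let $\rho\to0$ and $T\to\infty$ along sequences, and use dominated convergence. □

**THEOREM 3.1.** *Let $x_n$ be given by* (1.2). *Assume* A1, A2, *and either* A4 *or* A5–A8. *If* A3 *holds, then $(x_n)$ and $(H_n)$ are bounded, $V(x_n)$ converges, and $\operatorname{dist}(x_n,S)\to0$. In particular, $x_n\to\theta$ if $S=\{\theta\}$. Without* A3, *the same conclusions hold on the event that $(x_n)$ is bounded.*

PROOF. If A3 holds, let $\mathcal X=\mathbb R^p$. Otherwise let $\mathcal X$ be a closed ball about $0$ of integer radius, and work on the event that every $x_n$ lies in $\mathcal X$. For small $\kappa>0$ the sets $O_\kappa=\{x\in\mathcal X:\psi(x)\le\kappa\}$ are compact, and they decrease to $S\cap\mathcal X$ as $\kappa\to0$. It is therefore enough to prove that $(H_n)$ is bounded, $\psi(x_n)\to0$, and $V(x_n)$ converges.

*The case* A5–A8. The function $\bar G$ is continuous. By A8 we can fix $\kappa$ and $\lambda>0$ such that $O=O_\kappa$ is compact and $\bar G\ge\lambda I$ on $O$. Call $K$ *good* if $y_K\in O$ and $N(K)\ge K/4$. If

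$$\sum_{j\le k<2j}\psi(y_k)/k<\kappa/4, \tag{3.13}$$

then more than half of the indices in $[j,2j)$ have $y_k\in O$, and the last of them is good. By Lemma 3.3, (3.13) holds for infinitely many powers of two. So there are infinitely many good indices.

By Lemma 3.4, $\operatorname{tr}A_{K-d}\le C/K$ for all large good $K$. Fix an integer $T$. Since $A_k$ is nonincreasing, every sufficiently large good $K$ satisfies

$$\operatorname{tr}A_{k-d}\le k^{-2/3}\qquad\text{for }K\le k\le2^{T+1}K+d.$$

Sum (3.9) over this range. By Lemma 3.2(b), for large good $K$ the corresponding sum of $q_k/2$ is at most $\max_OU+1$. Hence, by (3.8),

$$\sum_{K\le k\le2^{T+1}K}\psi(y_k)/k\le C_1,$$

where $C_1$ depends on neither $K$ nor $T$.

Take $T>4C_1/\kappa$. Then (3.13) holds for one of $j=2K,4K,\dots,2^TK$. Thus every large good $K$ is followed by another good index in $[2K,2^{T+1}K]$. By monotonicity, $\operatorname{tr}A_k=O(1/k)$ along the whole sequence. Since $n(k)/k\to\tau$, the matrices $H_n$ are bounded.

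Now $r_k=r_k^*$ eventually. By (3.9), $U(y_k)$ converges and $\sum q_k<\infty$, so $\sum\psi(y_k)/k<\infty$. Suppose that $\psi(x_m)>\varepsilon$ for infinitely many $m$. By (2.1) and Lemma 3.1, there is a $t>0$ such that $\psi(x_n)>\varepsilon/2$ on $[m,(1+t)m]$ for all large such $m$. The sum of $1/k$ over those $k$ with $n(k)$ in this interval tends to $\log(1+t)$, which is a contradiction.

Hence $\psi(x_n)\to0$, and $(x_n)$ is bounded. Convergence of $U(y_k)$ gives that of $V(y_k)$. Lemma 3.1 gives $\max_{n\in J_k}\|x_n-y_k\|\to0$, so $V(x_n)$ converges.

*The case* A4. This part adapts the arguments of Ruppert and of Kushner and Clark (1978); the use of A4(iv) is standard (Benaïm (1999)). For small $t>0$ put $m^+=\lfloor(1+t)m\rfloor$. By Lemma 3.1, (3.1) and A4(iii), for large $m$,

$$\Big\|x_{m^+}-x_m+\sum_{m\le i<m^+}i^{-1}H_i\bar h(x_m)\Big\|\le Ct^2s(x_m).$$

Since $\nabla V$ is Lipschitz, it follows that

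$$V(x_{m^+})\le V(x_m)-t\,s(x_m)^2\{\tfrac12\underline\lambda\psi(x_m)-Ct\}, \tag{3.14}$$

with $C$ independent of $t$. Given a small $\kappa$, take $t$ so small that $Ct\le\underline\lambda\kappa/4$. Then $V$ drops by a fixed amount from $m$ to $m^+$ whenever $x_m\notin O_\kappa$. Thus $O_\kappa$ is visited infinitely often, and $v_*=\liminf V(x_n)$ is finite.

Choose $v>v_*$ outside $V(S)$. Take $\kappa$ so small that $v\notin V(O_\kappa)$, and then take $t$ small. For large $m$, $V(x_m)<v$ implies $V(x_{m^+})<v$. This follows from Lemma 3.1 if $x_m\in O_\kappa$, and from (3.14) otherwise. By (2.1) and the compactness of $O_\kappa$, $s$ is bounded on $\mathcal X\cap\{V<v\}$. Lemma 3.1 therefore gives $\limsup V(x_n)\le v+O(t)$.

Let $t\to0$, and then let $v\downarrow v_*$, as A4(iv) permits. This shows that $V(x_n)$ converges. Now (3.14) gives $\limsup\psi(x_m)\le2Ct/\underline\lambda$ for every small $t$, so $\psi(x_m)\to0$. □

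## 4. Application to nonlinear regression

We now apply Theorem 3.1 to (1.1). The error may have a dependent part $e_n$, which enters the tail condition, and an independent part $e_n^*$, which needs only second moments.

**B1.** $Y_n=F(Z_n,\theta)+e_n+e_n^*$. The gradient $b(z,x)$ of $F(z,x)$ is continuous in $x$, and $\|b(z,x)\|\le w(z)$. With $\xi=(z,e)$, the function

$$h(x,\xi)=\{F(z,x)-F(z,\theta)-e\}\,b(z,x)$$

is Lipschitz in $x$ with constant $L(\xi)$.

**B2.** The sequence $\xi_n=(Z_n,e_n)$ has cycles satisfying A6(i)–(iii), read with $u_n=0$ and with $g_0=1+w^2+e^2$ in place of $g$. Also $E_\mu(e\mid z)=0$. The $e_n^*$ are independent, with mean zero and bounded variances. They are independent of the $\xi_n$ and the $n(k)$.

**B3.** $\bar h(x)\ne0$ for $x\ne\theta$, and $\liminf_{\|x\|\to\infty}\|\bar h(x)\|/\|x\|>0$. The matrix $E_\mu b(z,\theta)b(z,\theta)'$ is nonsingular.

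**B4.** $W=\sum_{n\in J_1}g_0(\xi_n)$ satisfies (1.3).

**LEMMA 4.1.** *Let $\xi_n$ be a function of the state of a stationary, geometrically ergodic Markov chain, and let $\mu$ be its law. Suppose that $E_\mu L^8<\infty$ and that, for some $t>0$, $E\exp\{t\sum_{i\le m}g_0(\xi_i)\}\le C^m$ for all $m$. Then, possibly on an enlarged probability space, cycles as in* B2 *exist with $d=1$, and* B4 *holds.*

PROOF. We use the standard splitting of a skeleton of the chain (Nummelin (1984); Meyn and Tweedie (1993), Chapters 15 and 17). It gives cycles satisfying A6(i) and (iii) with $d=1$, whose length $|J_1|$ has an exponential moment. From time $n(1)$ on, the process is a copy of the chain whose initial law is at most a constant multiple of the stationary law. Hence

$$P(W>u)\le P(|J_1|>m)+C^{m+1}e^{-tu}.$$

Taking $m=\lfloor\varepsilon u\rfloor$ with $\varepsilon$ small shows that $W$ has an exponential tail. This gives B4 and $EW^4<\infty$. By the Minkowski and Hölder inequalities, the $L^4$ norm of $\sum_{n\in J_1}L(\xi_n)$ is at most $C\sum_{i\ge0}P(|J_1|>i)^{1/8}<\infty$. □

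REMARK. The exponential bound holds if $g_0$ is bounded. It also holds if $g_0$ is at most quadratic in a stationary Gaussian autoregression, since the covariance matrices of its segments have bounded norm.

**THEOREM 4.2.** *Under* B1–B4, *the estimator* (1.1) *converges to $\theta$ for every nonrandom $\hat\theta_1$ and every nonrandom symmetric positive definite $B_0$.*

PROOF. Put $V(x)=\frac12E_\mu\{F(z,x)-F(z,\theta)\}^2$, $s^2=1+V$, $G=bb'$ and $u_n=B_nb_ne_n^*$. Then (1.1) is (1.2). Dominated convergence gives $\nabla V=\bar h$, and $S=\{\theta\}$.

As $V\ge0$ has a Lipschitz gradient, $\|\bar h\|^2\le CV\le C\|x-\theta\|^2$. So $s$ is Lipschitz, and B3 gives both A3 and $\|x-\theta\|\le Cs(x)$. Consequently

$$|F(z,x)-F(z,\theta)-e|\le C(w(z)+|e|)s(x),$$

and A1 and A5 hold with $g=Cg_0$.

Let $\mathcal F_n$ be generated by all the $\xi_i$, all the $n(k)$, and $e_1^*,\dots,e_n^*$. By (3.4), $\sum\|B_nb_n\|^2\le\operatorname{tr}B_0$, which gives A2. The variable $u_n$ depends only on $(\xi_i,e_i^*)$, $i\le n$, so B2 gives A6. Condition (1.3) is unchanged by rescaling $W$, so B4 gives A7. Finally, A8 is part of B3. Theorem 3.1 applies. □

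EXAMPLE. Let $F(z,x)=f(z'x)$ with $f(t)=\log(1+e^t)$, and suppose $\mu(z'v>0)>0$ for every $v\ne0$. Since $\dot f$, $\ddot f$ and $f\ddot f$ are bounded, B1 holds with $w=\|z\|$ and $L=C\|z\|^2(1+\|z\|+|e|)$. For $x\neq\theta$,

$$(x-\theta)'\bar h(x)=E_\mu\big[\dot f(z'x)\{f(z'x)-f(z'\theta)\}z'(x-\theta)\big]>0.$$

Divided by $\|x\|^2$, this tends to $E_\mu(z'v)_+^2>0$ when $\|x\|\to\infty$ and $x/\|x\|\to v$. The information at $\theta$ is nonsingular, so B3 holds.

For instance, let the $Z_n$ be drawn independently and uniformly from three planar unit vectors at angles of $120^\circ$. Let $e_n$ be a centered stationary Gaussian autoregression independent of the design. Lemma 4.1 and Theorem 4.2 apply. Yet the smallest eigenvalue of $\bar G(x)$ tends to $0$ as $x\to\infty$ along each of the three vectors. □

We finish by showing that B4 cannot be replaced by a weaker bound on the tail.

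**THEOREM 4.3.** *Let $W^*\ge1$ be any random variable for which the integral in* (1.3) *is finite. There is a regression problem with $p=2$, $\theta=0$ and $e_n=e_n^*=0$, satisfying* B1–B3 *with $d=0$, such that*

(i) *$W$ has moments of all orders, and $P(W>Cu)\le P(W^*>u)$ for some $C$ and all $u$;*

(ii) *for suitable $\hat\theta_1$ and $B_0$, the estimator* (1.1) *satisfies $P(\|\hat\theta_n\|\to\infty)\ge\frac12$.*

*One can arrange either that* (a) *the $Z_n$ are independent and identically distributed, or that* (b) *$w$ and $L$ are bounded.*

PROOF. Write $x=(a,t)$. There will be countably many design points, each identified with its function $F(z,\cdot)$. Along the path of the estimator, two common points will carry no information about $t$. Rare points will increase $t$ while adding only a finite total amount of information.

Call a smooth function $f$ *admissible* if $f(0)=0$, $\|\nabla f\|\le C$ and $\|\nabla^2f(x)\|\le C/(1+\|x\|)$. Then $f\nabla f$ vanishes at $0$ and is Lipschitz, with a constant depending only on $C$.

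*The common points.* Choose smooth $\phi_1,\phi_2$ that equal $a,t$ for $\|x\|\ge2$ and equal $0,a$ for $\|x\|\le1$, with $\inf\|\nabla\phi_2\|>0$. For $\phi_2$ one may take the second coordinate of the diffeomorphism that rotates $x$ through an angle depending smoothly on $\|x\|$, equal to $\pi/2$ on the unit disc and to $0$ beyond radius $2$.

For $j\ge1$ let $o_j=(0,4^j)$ and $\rho_j=\varepsilon4^j$, where $\varepsilon\le1/8$. On the disjoint discs $\|x-o_j\|\le2\rho_j$ put

$$f_1(x)=\rho_j\phi_1\Big(\frac{x-o_j}{\rho_j}\Big),\qquad f_2(x)=4^j+\rho_j\phi_2\Big(\frac{x-o_j}{\rho_j}\Big).$$

Elsewhere put $f_1=a$ and $f_2=t$. Both functions are admissible. On the $j$th disc, $\|f_1\nabla f_1\|\le C\rho_j$ and $\|f_2\nabla f_2\|\ge c(4^j-C\rho_j)$, with constants independent of $\varepsilon$. Fix $\varepsilon$ so small that

$$\|f_1\nabla f_1+f_2\nabla f_2\|\ge c\|x\|\quad\text{on }\mathbb R^2. \tag{4.1}$$

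Within distance $\rho_j$ of $o_j$ we have $f_1=0$ and $f_2=4^j+a$.

*The rare points.* Fix $\nu>0$ with $32(e^\nu-1)<\varepsilon/4$. Define

$$Q_j=\inf\{u\ge1:P(W^*>u)\le e^{-\nu j/2}\},\qquad\ell_j=\lfloor\min(Q_j,j^2)\rfloor.$$

As in (3.11), $\sum1/Q_j$ is at most $2/\nu$ times the integral (1.3) for $W^*$. Hence $\sum1/\ell_j<\infty$, and $\ell_j/j\to\infty$ by monotonicity. From now on $j\ge j_0$, where $j_0$ is so large that $\ell_j\ge j$ and $\sum_{j\ge j_0}81/\ell_j\le1$. We shall enlarge $j_0$ as needed; the constants $C,c$ do not depend on it. Put $m_j=1$ in case (a) and $m_j=\ell_j$ in case (b).

Let $t_{j,i}=4^j+i\rho_j/(2j)$ for $0\le i<j$, and let $t_{j,j}=4^{j+1}$. Put $\delta_{j,i}=4^{-j}(t_{j,i+1}-t_{j,i})$, so that $\sum_{i<j}\delta_{j,i}=3$. Call $(a,t_{j,i})$ a *rest point* if $i<j$ and $|a|<\rho_j/2$. Such a point is at distance less than $\rho_j$ from $o_j$.

Divide each interval $[t_{j,i},t_{j,i+1}]$ into $m_j$ equal steps. Go through all the steps in increasing order, starting with $\lambda=1$. For a step in $[t_{j,i},t_{j,i+1}]$, choose $\beta\in(0,3\delta_{j,i}]$ with

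$$\beta=\delta_{j,i}\{\lambda+\beta^2/(\ell_jm_j)\}, \tag{4.2}$$

and then increase $\lambda$ by $\beta^2/(\ell_jm_j)$. The intermediate value theorem supplies $\beta$ as long as $\lambda\le2$. This remains true, since the increases for a given $j$ total at most $81/\ell_j$.

Let $\chi$ be smooth, equal to $1$ on $\{\frac12\le\|x\|\le8\}$ and to $0$ off $\{\frac13\le\|x\|\le12\}$. Let $\varphi$ be smooth and supported in $(-1,1)$, with $\varphi(0)=0$ and $\dot\varphi(0)=1$. To the step with left endpoint $t^*$ attach the design point

$$F(x)=\Big(\frac{\ell_j}{m_j}\Big)^{1/2}\chi(4^{-j}x)\Big\{4^j-\frac{\beta\sigma}{\ell_j}\varphi\Big(\frac{t-t^*}\sigma\Big)\Big\},\qquad\sigma=\min\Big(\frac{\rho_j}{2j},\frac{4^j\delta_{j,i}}{m_j}\Big). \tag{4.3}$$

Since $\ell_j\ge\max(j,m_j)$, we have $\beta/(\ell_j\sigma)\le C4^{-j}$. So the functions $(m_j/\ell_j)^{1/2}F$ are admissible with a common constant. The factor $\chi(4^{-j}x)$ is constant near every rest point. Every rest point off the line $t=t^*$ is at distance at least $\sigma$ from that line. Hence $\nabla F$ vanishes at all rest points off that line.

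*The design.* The cycles are independent. For $j\ge j_0$ and $0\le i<j$, a cycle has type $(j,i)$ with probability $e^{-\nu j}$. It then consists of the $m_j$ points attached to $[t_{j,i},t_{j,i+1}]$, in increasing order. The remaining probability is shared equally by the one-point cycles $f_1$ and $f_2$. For large $j_0$, each of these has probability $\pi_0\ge1/3$.

In a cycle of type $(j,i)$ we may take $w^2=L=C\ell_j/m_j$, so that $W$ and $\Lambda_1$ are at most $C\ell_j\le Cj^2$. This gives B1, B2, the moments in (i), and (a) or (b).

Given $u\ge1$, let $j\ge j_0$ be the least index with $\ell_j>u$. Then $Q_j>u$, and for large $j_0$,

$$P(W>Cu)\le\sum_{k\ge j}ke^{-\nu k}\le e^{-\nu j/2}<P(W^*>u).$$

The case $u<1$ is trivial, so (i) holds.

Next, $\tau\bar h(x)$ differs from $\pi_0(f_1\nabla f_1+f_2\nabla f_2)$ by at most $C\|x\|\sum_{j\ge j_0}j^3e^{-\nu j}$. By (4.1), $\|\bar h(x)\|\ge c\|x\|$ for large $j_0$. The information at $0$ is $(\pi_0/\tau)I$. So B3 holds.

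*Divergence.* Put $M_j=je^{\nu j}$ for all $j\ge1$, and $N_0=\sum_{j<j_0}M_j$. Start from

$$\hat\theta_1=o_{j_0},\qquad B_0^{-1}=\operatorname{diag}(N_0,1).$$

Suppose that the estimator is at a rest point $(a,t_{j,i})$, and that the inverse gain is diagonal with second entry the value of $\lambda$ attached to $t_{j,i}$. This is true initially. The next cycle acts in one of three ways.

1. The cycle $f_2$ adds $1$ to the first diagonal entry and changes only $a$. The change is at most $2\cdot4^j$ divided by the new entry.
2. A cycle of type $(j,i)$ changes only $t$ and the second diagonal entry. At each of its steps, (4.3) gives $F=(\ell_j/m_j)^{1/2}4^j$ and $\nabla F=(0,-\beta(\ell_jm_j)^{-1/2})$, while $Y_n=0$. By (1.1) and (4.2), $t$ increases by exactly $4^j\delta_{j,i}/m_j$, and the entry increases as $\lambda$ did. The cycle ends at $(a,t_{j,i+1})$.
3. Every other cycle has zero gradients at the rest point and changes nothing.

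The supposition thus persists as long as $|a|<\rho_j/2$. It remains to control $a$.

Divide the sequence of cycles into stages $j=j_0,j_0+1,\dots$, where stage $j$ consists of waiting successively for the types $(j,0),\dots,(j,j-1)$. The number $T_j$ of cycles in stage $j$ is a sum of $j$ independent geometric variables, and $ET_j=M_j$. Its fourth central moment is at most $Cj^2e^{4\nu j}$, so $P(|T_j-M_j|>M_j/2)\le Cj^{-2}$. By this and the strong law, for large $j_0$ the following hold together with probability at least $\frac12$:

- $M_j/2\le T_j\le2M_j$ for all $j\ge j_0$;
- for every $k$, at least $(k-3N_0)/4$ of the first $k$ cycles are $f_2$.

On this event, if the $k$th cycle belongs to stage $j$, the first diagonal entry after it is at least $(N_0+k)/4\ge\frac18\sum_{i<j}M_i$. The total movement of $a$ in stage $j$ is therefore at most

$$32\cdot4^jM_j\Big/\sum_{i<j}M_i\le\rho_j/4.$$

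The last inequality holds for large $j_0$, because $M_j/\sum_{i<j}M_i\to e^\nu-1$. By induction over the cycles, $|a|\le\sum_{i\le j}\rho_i/4\le\rho_j/3$ throughout stage $j$. So the estimator ends every cycle at a rest point, and ends stage $j$ with $t=4^{j+1}$. Since $t$ never decreases, (ii) follows. □

## REFERENCES

ALBERT, A.E. and GARDNER, L.A., JR. (1967). *Stochastic Approximation and Nonlinear Regression*. M.I.T. Press, Cambridge, Mass.

BENAÏM, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII* 1–68. Springer, Berlin.

BERTSEKAS, D.P. (1996). Incremental least squares methods and the extended Kalman filter. *SIAM J. Optim.* 6 807–822.

BORKAR, V., CHEN, S., DEVRAJ, A., KONTOYIANNIS, I. and MEYN, S. (2021). The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. arXiv:2110.14427.

CÉNAC, P., GODICHON-BAGGIONI, A. and PORTIER, B. (2020). An efficient averaged stochastic Gauss–Newton algorithm for estimating parameters of non linear regressions models. arXiv:2006.12920.

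KUSHNER, H.J. and CLARK, D.S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, New York.

LAI, T.L. and WEI, C.Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10 154–166.

LELUC, R. and PORTIER, F. (2020). Asymptotic analysis of conditioned stochastic gradient descent. arXiv:2006.02745.

LIU, S.D., CHEN, S. and ZHANG, S. (2025). The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *J. Mach. Learn. Res.* 26. arXiv:2401.07844.

LJUNG, L. and SÖDERSTRÖM, T. (1983). *Theory and Practice of Recursive Identification*. M.I.T. Press, Cambridge, Mass.

MEYN, S.P. and TWEEDIE, R.L. (1993). *Markov Chains and Stochastic Stability*. Springer, London.

NUMMELIN, E. (1984). *General Irreducible Markov Chains and Non-negative Operators*. Cambridge University Press.

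RUPPERT, D. (undated). Convergence of recursive estimators with applications to nonlinear regression. Report, University of North Carolina.

WILLIAMS, D. (1991). *Probability with Martingales*. Cambridge University Press.

ZHANG, L. and ZHANG, S. (2025). Online learning for nonlinear dynamical systems without the i.i.d. condition. arXiv:2504.02995.

ZHOU, D., CHEN, J., CAO, Y., YANG, Z. and GU, Q. (2018). On the convergence of adaptive gradient methods for nonconvex optimization. arXiv:1808.05671.
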